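\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Fp}{\mathbb F_p}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathbb H}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Joint Leakage Resilience of Shamir Secret Sharing:\\
Overlapping Coalitions over Large Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

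\begin{document}
\maketitle

\begin{abstract}
Shamir sharing over prime fields is now known to withstand one leaked
bit from each separate share, at every constant threshold rate. We
consider bounded collusion protocols, in which each leaked bit is an
arbitrary function of $g$ shares, and the coalitions may overlap and be
chosen adaptively. Let there be $n$ parties, a threshold $k\ge cn$, and
arbitrary evaluation points in $\Fp$. Assume that $g\le n/(C_0\log n)$
and $\log p\ge C_0n/g$, where $C_0$ is a sufficiently large constant.
\begin{itemize}
\item For all fixed $c>0$ and $b\ge1$, with $C_0=C_0(c,b)$, a protocol
  that leaks $bn/g$ bits has advantage $\exp(-\Omega(n/g))$. Threshold
  privacy alone covers fewer than $k/g$ bits.
\item The error exponent is optimal up to a constant factor. Over these
  fields, the advantage is negligible exactly when $g=o(n/\log n)$.
\end{itemize}
The proof rests on a nonlinear Poisson summation formula for
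Reed--Solomon codes. Take a product of bounded functions of $g$
coordinates each, with every coordinate read a bounded number of times.
Under the same assumptions, its average over the code is, up to an
exponentially small error, a sum of polynomially many of its
correlations with bounded-degree polynomials that vanish on the code.
We derive the formula from list recovery of the dual code and an
entropy argument showing that certain approximate homomorphisms are
affine.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In Shamir's $(n,k)$-threshold scheme~\cite{Sha79}, party $i$ holds
$P(\alpha_i)$, where $P\in\Fp[X]$ is random of degree less than $k$ and
$P(0)$ is the secret. Benhamouda, Degwekar, Ishai, and
Rabin~\cite{BDIR21} conjectured that, over prime fields and at every
constant rate $k/n$, the secret stays hidden when each share leaks one
bit. Nguyen~\cite{Ngu26} and Sun and Wootters~\cite{SW26} reached rates
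below one half by combining Gowers norms with list recovery of the dual
code. Zhang, Wang, and Kong~\cite{ZWK26} then proved the conjecture.

These theorems assume that no leaked bit depends on two shares. The
assumption fails when several shares pass through one processor or one
link, or when a value computed from several shares leaks. Kumar, Meka,
and Sahai~\cite{KMS19} model such situations by \emph{bounded collusion
protocols}. In each round the adversary selects $g$ parties and learns
one bit of its choice about their shares. The selection may depend on
earlier answers, and a party may be selected repeatedly. Schemes have
been designed for this model~\cite{KMS19,CGG20}, but they give up the
linearity for which Shamir's scheme is used.

For Shamir's scheme itself, fewer than $k/g$ rounds reveal nothing,
because they touch fewer than $k$ shares. Beyond that point, the closest
result that we know concerns disjoint coalitions of constant size at
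rates close to one~\cite{BKNY26}.

\emph{Summary of our results.}
Over sufficiently large prime fields, we show that Shamir's scheme of
any constant rate withstands any constant multiple of $n/g$ rounds. The
coalitions may overlap, may be chosen adaptively, and may have size up
to order $n/\log n$.

\subsection{Our contributions}

A \emph{$(g,\mu,\tau)$-protocol} is a computationally unbounded
adversary that makes two kinds of queries, adaptively and in any order.
A leakage query returns one bit, which is an arbitrary function of at
most $g$ shares. A corruption returns one whole share. There are at most
$\mu$ leakage queries and at most $\tau$ corruptions. A scheme is
\emph{$\varepsilon$-resilient} to such protocols if the transcripts for
any two secrets always have statistical distance at most $\varepsilon$.

The scale of all our bounds is $N=n/g$. Our positive results assume
\begin{equation}\label{eq:regime}
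  n\ge2,\qquad N\ge C_0\log n,\qquad \log p\ge C_0N,
\end{equation}
where $p$ is prime and $C_0$ is a constant. They hold for all choices of
distinct evaluation points, which are nonzero in the case of Shamir's
scheme.

\paragraph{Adaptive and overlapping coalitions.}

\begin{theorem}[Bounded collusion]\label{thm:main}
Fix $0<c\le1$ and $b\ge1$. There are constants $C_0,\gamma>0$ such that,
if \eqref{eq:regime} holds and $\tau+cn\le k\le n$, then every
$(n,k)$-Shamir scheme over $\Fp$ is $e^{-\gamma n/g}$-resilient to
$(g,bn/g,\tau)$-protocols.
\end{theorem}

For constant $g$, the theorem allows $bn$ bits of joint leakage, with
shares of $O(n)$ bits. For $g=n/\log^2n$, shares of $O(\log^2n)$ bits
give negligible error. To our knowledge, the statement at small rates is
new even for nonadaptive leakage from disjoint pairs.

\paragraph{The largest coalitions.}
Known attacks on additive sharing apply to partial sums of shares
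(Proposition~\ref{prop:attack}). One bit from each of $\lceil k/g\rceil$
coalitions gives advantage at least $(2/\pi)^{\lceil k/g\rceil}$. Hence
the exponent in Theorem~\ref{thm:main} has the right order, and we can
locate the threshold for the coalition size.

\begin{corollary}[Threshold for collusion]\label{cor:threshold}
Fix $0<c\le1$ and $b\ge2$, and let $C_0$ be as in
Theorem~\ref{thm:main}. Consider Shamir schemes with $n\to\infty$,
$k\ge cn$, and $\log p\ge C_0n/g$, where $1\le g=g(n)\le n$. The best
advantage of a $(g,bn/g,0)$-protocol is negligible in $n$ if and only if
$g=o(n/\log n)$.
\end{corollary}

\paragraph{From protocols to codes.}
A transcript is an intersection of events, each involving few shares.
We estimate the probability of every such intersection.

\begin{theorem}[Overlapping constraints]\label{thm:events}
Fix $0<c\le1$ and $b,K\ge1$. There are constants $C_0,\gamma>0$ such
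that the following holds under \eqref{eq:regime}. Let $X$ be uniform on
a coset of a generalized Reed--Solomon code in $\Fp^n$ of dimension at
least $cn$, and let $U$ be uniform on $\Fp^n$. If $S$ is an intersection
of at most $bN$ sets, each determined by at most $g$ coordinates, then
\[
  \bigl|\Pr[X\in S]-\Pr[U\in S]\bigr|
  \le e^{-\gamma N}\Pr[U\in S]+e^{-KN}.
\]
\end{theorem}

\paragraph{A nonlinear summation formula.}
Write $e_p(z)=e^{2\pi iz/p}$. For $F\colon\Fp^n\to\mathbb C$ and a
polynomial $\Phi$ in $n$ variables, put
\[
  \widehat F(\Phi)=\E_{x\in\Fp^n}\bigl[F(x)e_p(-\Phi(x))\bigr].
\]
Poisson summation writes the average of $F$ over a linear code $C$ of
dimension $k$ as the sum of $\widehat F(\Phi)$ over the $p^{n-k}$ linear
forms that vanish on $C$. We show that polynomially many terms suffice
once nonlinear polynomials are admitted.

\begin{theorem}[Nonlinear Poisson summation]\label{thm:poisson}
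Fix $0<c\le1$ and an integer $d\ge1$. There is an integer $s$ such that,
for every $K\ge1$, there are constants $C_0,C_1$ with the following
property. Assume \eqref{eq:regime}, and let $C\subseteq\Fp^n$ be a
Reed--Solomon code of dimension at least $cn$. Let $F$ be a product of
functions of modulus at most one, where each factor reads at most $g$
coordinates and each coordinate is read by at most $d$ factors. Then
there is a set $\cL$ of at most $n^{C_1}$ polynomials of degree at most
$s$, all vanishing on $C$, such that
\[
  \Bigl|\E_{x\in C}F(x)-\sum_{\Phi\in\cL}\widehat F(\Phi)\Bigr|
  \le e^{-KN}.
\]
\end{theorem}

Polynomials that mix different shares do occur. Suppose the evaluation
points are $\pm\alpha_1,\ldots,\pm\alpha_{n/2}$ and $n\ge4k$. Since
$P(X)P(-X)$ has degree less than $n/2-1$, there is a nontrivial identity
$\sum_i\lambda_iP(\alpha_i)P(-\alpha_i)=0$. It gives a product of
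functions of disjoint pairs that is identically one on the code, and
whose correlation with every product of bounded single-share functions
is at most $p^{-1/2}$.

\paragraph{What remains open.}
Our proof needs $\log p\ge C_0n/g$, and it does not cover fields of
polynomial size. For nonadaptive one-bit local leakage, \cite{ZWK26} is
stronger: it allows every prime $p>n$ and finds the exact error
exponent. Also, our factor $b$ is an arbitrary constant, while the
attack that breaks the scheme uses $O(N\log N)$ bits. We do not close
this logarithmic gap.

\subsection{Technical overview}

\paragraph{Why the formula gives security.}
Let $F$ be the indicator of a transcript. The term $\Phi=0$ is its
probability under independent shares. Every other $\Phi$ involves at
least $cn$ variables. Among them we choose $\Omega(N)$ variables, no two
of which are read together, and fix all the rest. The correlation
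$\widehat F(\Phi)$ then factors into one-variable exponential sums.
Because the field is prime, a nonconstant phase cannot be nearly
constant on a dense set. This gives a relative saving of
$e^{-\Omega(N)}$, which outweighs the number of terms.

\paragraph{The obstacle.}
The proof in~\cite{ZWK26} approximates each single-share function by
polynomial phases and expands the resulting tensor product. With
overlapping coalitions there is no tensor product. Large coalitions
bring a second difficulty: we can afford losses of $e^{O(N)}$, so we
cannot even choose among two options at each of the $n$ coordinates.
We therefore never decompose the individual factors. We prove the
summation formula itself by induction, as follows.

\emph{Step 1: Remove a block of variables.}
We split the coordinates into a bounded number of blocks, each with a
small neighborhood. Let $B$ be the neighborhood of the last block, and
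let $F'$ be the product of the factors that avoid this block. We
determine the conditional average of $F'$ over the code given $x_B$, up
to a small $L^2$ error. Its second moment involves the functions
$F'(x+h)\overline{F'(x)}$, where $h$ is a codeword vanishing on $B$.
These use one block fewer, so induction supplies polynomials $\Theta_h$
for each $h$.

\emph{Step 2: Find how $\Theta_h$ depends on $h$.}
The leading form of $\Theta_h$ is an approximate homomorphism of $h$. In
a large prime field such maps need not be affine, as the fractional
part function shows. We add independent copies of a random point on
the graph of the map. List recovery keeps the entropy of these sums
within $O(N)$ of its initial value, with a constant that does not depend
on the number of copies. At some scale, therefore, the entropy almost
stops growing. This makes the map affine at most coordinates, and the
distance of the dual code corrects the others. The argument uses only
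averages over coordinates, so it loses just $e^{O(N)}$.

\emph{Step 3: Integrate and sum.}
A symmetry argument turns the affine dependence into an identity
$\Theta_h(x)=\Phi(x+h)-\Phi'(x)$. Averaging over $h$ is now ordinary
Fourier analysis. The result matches the second moment that the formula
predicts, and a simpler computation gives the cross term.

\subsection{Related work}

\paragraph{Local leakage.}
We start from the pairing of dual list recovery with Cauchy--Schwarz
along subcodes in~\cite{Ngu26,SW26}. Our closest predecessor
is~\cite{ZWK26}, which finds the optimal one-bit advantage
$(2/\pi)^ke^{o(n)}$. Several ideas used below appear there for
single-share functions: polynomial phases, induction by differences
that vanish on a block, and list recovery as a way both to count phases
and to make their leading coefficients affine. The multivariate
summation formula, its second-moment induction, and the entropy proof of
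rigidity are new here.

\paragraph{Joint leakage.}
The efficient schemes of~\cite{KMS19} allow coalitions of size
$O(\log n)$, and those of Chattopadhyay et al.~\cite{CGG20} allow size
$O(k/\log k)$. They tolerate an amount of leakage that grows with the
share length, which Shamir's scheme cannot do. Maji et
al.~\cite{MNP22b} protect randomly chosen linear schemes against a fixed
leakage family of bounded cardinality. Batra, Kitagawa, Nishimaki, and
Yamakawa~\cite{BKNY26} treat Shamir's scheme with disjoint blocks of
constant size, at rates sufficiently close to one. Their result allows
quantum outputs and every prime $p>n$.

\paragraph{Additive combinatorics.}
The passage from correlations of derivatives to approximate
homomorphisms is due to Gowers~\cite{Gow01}, and the symmetry argument
follows Green and Tao~\cite{GT08}. We use the entropy calculus
of~\cite{Tao10}, the fibring inequality of~\cite{GMT25,GGMT25}, and an
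argument of Fournier~\cite{Fou77} for nearly invariant distributions.
The correction along lines is of the kind used in proximity tests for
codes~\cite{AHIV17}.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools that we cite.
Section~\ref{sec:local} studies large coefficients of products.
Sections~\ref{sec:rigidity} and~\ref{sec:integration} prove rigidity and
integration. Section~\ref{sec:formula} proves the summation formula, and
Section~\ref{sec:security} deduces the security results.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and averages over finite sets are uniform. We
assume \eqref{eq:regime} throughout, except in
Proposition~\ref{prop:attack}. Implied constants may depend on the fixed
parameters, but not on $n,g,p$ or $C_0$. Each statement is asserted for
$C_0$ sufficiently large in terms of its fixed parameters. Thus a factor
$n^{O(1)}$ is at most $e^{\varepsilon N}$, and a quantity
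$e^{O(N)}p^{-\Omega(1)}$ is at most $e^{-KN}$, for any constants
$\varepsilon,K>0$ that we need.

A number is \emph{large} if it is at least $e^{-O(N)}$. A subset is
\emph{dense} if its relative size is large. When these words occur in a
conclusion, their constants depend on those in the hypotheses.
Multivariate polynomials always have bounded degree, hence degree less
than $p$, and we identify them with functions. We write $\partial_i$ for
the partial derivative in $x_i$, and
$\Delta_hF(x)=F(x+h)\overline{F(x)}$. Statistical distance is denoted by
$\SD$.

\subsection{Reed--Solomon codes and list recovery}

Until Section~\ref{sec:security}, $C=\{(P(\alpha_i))_{i\le n}:\deg P<k\}$
is a Reed--Solomon code with $cn\le k\le n$. A generalized Reed--Solomon
(GRS) code is obtained by multiplying its coordinates by nonzero
scalars. The dual $C^\perp$ is a GRS code of dimension $n-k$, and we
regard its elements as the linear forms vanishing on $C$.

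Any $k$ coordinates of a uniform codeword are independent and uniform.
Consequently:
\begin{equation}\label{eq:distance}
  \text{a polynomial that vanishes on $C$ and involves at most $cn$
  variables is zero.}
\end{equation}
For a polynomial $\Psi$, let $\cA_s(\Psi)$ be the set of polynomials of
degree at most $s$ that agree with $\Psi$ on $C$.

The next theorem is due to Jeronimo and to Dao, Kominers, and Thaler,
following~\cite{BCPZZ26}. We use the form derived
in~\cite[Theorem~4]{Ngu26}.

\begin{theorem}[List recovery]\label{thm:list}
Fix $0<\zeta<1$ and $\ell\ge1$. Let $n$ be sufficiently large and $p>n$
prime. Given a GRS code of length $n$ and dimension $k'\le(1-\zeta)n$,
and sets $S_i\subseteq\Fp$ of size at most $\ell$, at most
$n^{O_{\zeta,\ell}(1)}$ codewords $y$ satisfy
$|\{i:y_i\notin S_i\}|\le n-k'-\zeta n$.
\end{theorem}

\subsection{Polynomial phases}

By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most $s$
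on a vector space vanishes with probability at most $s/p$. In
particular, a polynomial identity that holds on a dense set holds
everywhere. If $\deg\Phi\le s$ and $\Phi$ involves a variable outside
$B\subseteq[n]$, then
\begin{equation}\label{eq:weil}
  \E_{x_B}\bigl|\E[e_p(\Phi)\mid x_B]\bigr|\le 2s/\sqrt p.
\end{equation}
Indeed, after $x_B$ is fixed, $\Phi$ is nonconstant except with
probability $s/p$. Choose a direction in which its leading form is
nonzero, and apply Weil's bound~\cite{Wei48} on each line in that
direction.

Put $\widehat F_B(\Phi)=\E[Fe_p(-\Phi)\mid x_B]$. This is a function of
$x_B$, and its norms are taken under the uniform measure.

\begin{lemma}[Bessel bound]\label{lem:bessel}
Let $|F|\le1$, and let $\theta\le1$ be large. Suppose that no two of
$\Phi_1,\ldots,\Phi_M$ differ by a polynomial in $x_B$, and that
$\|\widehat F_B(\Phi_a)\|_2^2\ge\theta$ for every $a$. Then
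$\sum_a\|\widehat F_B(\Phi_a)\|_2^2\le2$. In particular, $M\le2/\theta$.
\end{lemma}

\begin{proof}
For fixed $x_B$, the sum $\sum_a|\widehat F_B(\Phi_a)|^2$ is at most the
operator norm of the Gram matrix of the phases. This is at most one plus
the sum of the moduli of the off-diagonal entries. By \eqref{eq:weil},
its mean is $1+O(M^2/\sqrt p)$, which is at most $2$ if $M\le3/\theta$.
If $M>3/\theta$, a subfamily of size $\lfloor3/\theta\rfloor$ contradicts
this bound.
\end{proof}

\subsection{Entropy and sumsets}

Let $x$ be uniform on $\Fp^I$, and let each element of $I$ lie in at most
$d$ of the sets $I_1,\ldots,I_m$. If $w_a$ is a $[0,1]$-valued function
of $x_{I_a}$, Finner's inequality~\cite{Fin92} gives
\begin{equation}\label{eq:finner}
  \E\prod_aw_a\le\prod_a(\E w_a)^{1/d}.
\end{equation}
Write $\Ent$ for Shannon entropy. The \emph{deficiency} of a random
element $X$ of a finite set $\Omega$ is $\log|\Omega|-\Ent(X)$. Shearer's
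inequality, in the form of~\cite{GLSS15}, says that the deficiencies of
the $X_{I_a}$ sum to at most $d$ times the deficiency of $X\in\Fp^I$.

For independent random elements of a finite abelian group,
\begin{equation}\label{eq:submod}
  0\le\Ent(X+Y+Z)-\Ent(X+Y)\le\Ent(X+Z)-\Ent(X);
\end{equation}
see~\cite[Appendix~A]{GGMT25}. For independent $X,Y$, put
\[
  \dist(X,Y)=\Ent(X+Y)-\tfrac12\Ent(X)-\tfrac12\Ent(Y)\ge0.
\]

We also use the Balog--Szemer\'edi--Gowers theorem together with the
Pl\"unnecke--Ruzsa inequalities~\cite[Chapters~2 and~6]{TV06}. If $M\ge2$
and $a_1-a_2=a_3-a_4$ has at least $|A|^3/M$ solutions in $A$, then some
$A'\subseteq A$ satisfies
\begin{equation}\label{eq:bsg}
  |A'|\ge M^{-O(1)}|A|,\qquad
  |mA'-mA'|\le M^{O(m)}|A|\quad\text{for all }m\ge1.
\end{equation}
Here $mA'$ is the $m$-fold sumset.

\section{Local products and their large coefficients}\label{sec:local}

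This section shows that few polynomials in $\cA_s(\Psi)$ correlate with
a given product (Corollary~\ref{cor:few}). It also bounds the total
contribution of the small linear coefficients (Lemma~\ref{lem:tail}).

\subsection{The coalition graph}

Fix a family of subsets of $[n]$, each of size at most $g$, such that
every index lies in at least one and at most $d$ of them. Two indices are
\emph{adjacent} if some set contains both. Cliques and independent sets
refer to this graph. Let $\Gamma(i)$ be the union of the sets containing
$i$, and let $\Gamma(T)=\bigcup_{i\in T}\Gamma(i)$. Then $i\in\Gamma(i)$
and $|\Gamma(i)|\le dg$.

\begin{lemma}[Independent sets and blocks]\label{lem:graph}
The graph has the following properties.
\begin{enumerate}
\item If $J$ is independent, each index lies in $\Gamma(i)$ for at most
  $d$ elements $i\in J$.
\item The set $[n]$ can be partitioned into $dg$ independent sets.
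\item There is a partition of $[n]$ into blocks $T_1,\ldots,T_r$, with
  $2\le r=O_{c,d}(1)$ and $|\Gamma(T_t)|\le cn/8$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each set of the family meets $J$ at most once, which gives the first
claim. Greedy coloring gives the second. For the third, the sets have
total size at most $dn$, and $g\le cn/(16d)$. Group them greedily into
$O_{c,d}(1)$ classes, each of total size at most $cn/(8d)$. Put two
indices in one block if the same classes cover them. The neighborhood of
a block is then covered by at most $d$ classes.
\end{proof}

\begin{definition}[Local polynomials and products]
A polynomial is \emph{local} if the variables of each monomial form a
clique. A \emph{local product on $I\subseteq[n]$} is a product of
functions of modulus at most one, each assigned to a clique contained in
$I$ and depending only on its variables. We omit $I$ when $I=[n]$.
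\end{definition}

Local products are closed under multiplication, conjugation,
translation, and fixing variables. They include $e_p(\Phi)$ for local
$\Phi$. We keep a fixed factorization of each local product $F$. Let
$F_T$ be the product of the factors whose cliques meet $T$, and let
$F_{-T}$ be the product of the others. Thus $F_T$ depends only on
$x_{\Gamma(T)}$, and $F_{-T}$ does not depend on $x_T$. The \emph{score}
of $\Phi$ at $i$ is
\[
  \sigma_i(\Phi)=\E_x\bigl|\E_{x_i}[F_{\{i\}}e_p(-\Phi)]\bigr|^2.
\]
It depends on $\Phi$ only through $\partial_i\Phi$. By
Lemma~\ref{lem:bessel} with $B=[n]\setminus\{i\}$, the scores above any
large threshold sum to at most $2$, when each value of $\partial_i\Phi$
is counted once.

\subsection{Counting large coefficients}

\begin{lemma}[Scores of a large coefficient]\label{lem:scores}
Let $F$ be a local product on $I$, and suppose that
$\|\widehat F_B(\Phi)\|_2\ge e^{-KN}$. For each $i\notin B$ we have
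$\sigma_i(\Phi)\ge e^{-2KN}$, and $\partial_i\Phi$ involves only
$x_{\Gamma(i)}$. Moreover,
\[
  \sum_{i\notin B}\log\frac1{\sigma_i(\Phi)}\le2d^2Kn.
\]
If $B=\emptyset$, then $\Phi$ is local and involves only $x_I$.
\end{lemma}

\begin{proof}
Averaging over $x_i$ first and using Jensen's inequality gives the lower
bound on $\sigma_i$. Translating $\Phi$ in a variable outside
$\Gamma(i)$ preserves this score. If $\partial_i\Phi$ involved such a
variable, it would have $p$ distinct translates with the same score,
contrary to Lemma~\ref{lem:bessel}. If $i\notin I$, then $F_{\{i\}}=1$,
and \eqref{eq:weil} forces $\partial_i\Phi=0$. These two facts give the
last assertion.

Let $J\subseteq[n]\setminus B$ be independent. No factor of $F$ and no
monomial of $\Phi$ involves two variables of $J$. Averaging over $x_J$
first, and then applying \eqref{eq:finner} and Lemma~\ref{lem:graph}(1),
we get
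\[
  e^{-2KN}\le\E_x\prod_{i\in J}
     \bigl|\E_{x_i}[F_{\{i\}}e_p(-\Phi)]\bigr|^2
  \le\prod_{i\in J}\sigma_i(\Phi)^{1/d}.
\]
Take logarithms and sum over the partition in Lemma~\ref{lem:graph}(2).
\end{proof}

\begin{lemma}[List recovery from partial derivatives]\label{lem:gradient}
For each $i$, let $L_i$ be a set of $O(1)$ polynomials in
$x_{\Gamma(i)}$. At most $n^{O(1)}$ polynomials $\Phi\in\cA_s(\Psi)$
satisfy $\partial_i\Phi\in L_i$ for all but at most $cn/3$ indices.
\end{lemma}

\begin{proof}
A uniform codeword is uniform on each $\Gamma(i)$. So, with probability
$1-O(n/p)$, a codeword $x^0$ gives distinct values to the members of each
$L_i$. Fix such an $x^0$. The gradients $\nabla\Phi(x^0)$, for
$\Phi\in\cA_s(\Psi)$, lie in one coset of $C^\perp$. By
Theorem~\ref{thm:list} with $\zeta=c/2$, the polynomials being counted
have only $n^{O(1)}$ distinct gradients at $x^0$. If two of them have
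the same gradient there, their partial derivatives coincide as
polynomials at all but $2cn/3$ indices. They are then equal by
\eqref{eq:distance}.
\end{proof}

\begin{corollary}[Few large coefficients]\label{cor:few}
Let $F$ be a local product, $|B|\le cn/8$, and $K$ a constant. At most
$n^{O(1)}$ polynomials $\Phi\in\cA_s(\Psi)$ have
$\|\widehat F_B(\Phi)\|_2\ge e^{-KN}$. Every $\cL\subseteq\cA_s(\Psi)$ of
size $e^{O(N)}$ satisfies
\begin{equation}\label{eq:sum-max}
  \sum_{\Phi\in\cL}|\widehat F(\Phi)|
  \le n^{O(1)}\max_{\Phi\in\cL}|\widehat F(\Phi)|+e^{-KN}.
\end{equation}
\end{corollary}

\begin{proof}
Put $\eta=\exp(-16d^2K/c)$. By Lemma~\ref{lem:scores}, each polynomial
being counted has score at least $\eta$ at all but $cn/8$ indices outside
$B$. At each index, at most $2/\eta$ partial derivatives have such a
score. Lemma~\ref{lem:gradient} gives the count. For
\eqref{eq:sum-max}, apply it with $B=\emptyset$ and the threshold
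$e^{-KN}/|\cL|$.
\end{proof}

\subsection{Small linear coefficients}

\begin{lemma}[Tail bound on the dual code]\label{lem:tail}
Let $F$ be a local product, $|B|\le cn/8$, and $c_y=\widehat F_B(y)$ for
$y\in C^\perp$. Then $\sum_y\|c_y\|_2^2\le1$. For every constant $K$
there is a constant $K'$ such that
\[
  \sum_{y\in C^\perp:\ \|c_y\|_2\le e^{-K'N}}\|c_y\|_2^2\le e^{-KN}.
\]
\end{lemma}

\begin{proof}
A dual word is determined by its entries outside any set of size at most
$cn$. The first assertion is therefore Parseval's identity in the
variables outside $B$.

For a block $T$, put $O_T=[n]\setminus(\Gamma(T)\cup B)$. For
$z\in\Fp^B$, define nonnegative numbers by
\begin{align*}
  a_T(y,z)^2&=\E\Bigl[\bigl|\E_{x_{O_T}}[F_{-T}\,e_p(-y)]\bigr|^2
        \Bigm|x_B=z\Bigr],\\
  b_T(y,z)^2&=\E\Bigl[\bigl|\E_{x_{T\setminus B}}[F_T\,e_p(-y)]\bigr|^2
        \Bigm|x_B=z\Bigr].
\end{align*}
Since $F_T$ does not depend on $x_{O_T}$ and $F_{-T}$ does not depend on
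$x_T$, Cauchy--Schwarz gives $|c_y(z)|\le a_T(y,z)b_T(y,z)$. By Parseval,
$\sum_{y\in C^\perp}a_T(y,z)^2\le1$. The number $b_T(y,z)$ depends on $y$
only through $y_{T\setminus B}$, and its squares sum to at most one over
these restrictions.

Let $\theta_1,\theta_2,\theta_3\in(0,1)$, and first fix $z$. The words
with $b_T(y,z)\le\theta_1$ for some block contribute at most
$r\theta_1^2$ to $\sum_y|c_y(z)|^2$. There are at most $\theta_1^{-2r}$
other words. Hence the terms with $|c_y(z)|\le\theta_2$ contribute at
most $r\theta_1^2+\theta_1^{-2r}\theta_2^2$.

Next put $\mu_y=\Pr_z[|c_y(z)|>\theta_2]$ and
$\mu_{y,T}=\Pr_z[a_T(y,z)>\theta_2]$. The first event implies the second
for each $T$, and the second does not depend on $z_{T\cap B}$. Thus
\eqref{eq:finner}, with $r-1$ in place of $d$, gives
\[
  \sum_y\mu_y^{1-1/r}
  \le\sum_y\prod_T\mu_{y,T}^{1/r}
  \le\frac1r\sum_T\sum_y\mu_{y,T}\le\theta_2^{-2}.
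\]
If $\|c_y\|_2\le\theta_3$, then $\mu_y\le(\theta_3/\theta_2)^2$. As
$|c_y|\le1$, we conclude that
\[
  \sum_{y:\ \|c_y\|_2\le\theta_3}\|c_y\|_2^2
  \le r\theta_1^2+\theta_1^{-2r}\theta_2^2
      +\theta_2^{-2}(\theta_3/\theta_2)^{2/r}.
\]
Choose $\theta_1,\theta_2,\theta_3$ in this order, each of the form
$e^{-O(N)}$.
\end{proof}

\section{Rigidity of approximate homomorphisms}\label{sec:rigidity}

In this section and the next, fix $B\subseteq[n]$ with $|B|\le cn/8$, and
put
\[
  V=\{h\in C:h_B=0\},\qquad D=\log|V|,\qquad
  D_i=|\Gamma(i)\setminus B|\log p.
\]
A uniform element of $V$ is uniform on any set of at most $cn/2$
coordinates outside $B$. Fix $j\ge1$, and let $\cQ$ be the space of local
homogeneous polynomials of degree $j$. The \emph{local part} of
$z=(h,\theta)\in V\times\cQ$ at $i$ is
$z_i=(h_{\Gamma(i)},\partial_i\theta)$. We write $\E_i$ for the average
over $i\in[n]$.

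\begin{definition}[Thin sets]
A set $\Sigma\subseteq V\times\cQ$ is \emph{thin} if
$|\Sigma|\le e^{O(N)}|V|$ and every random element $(h,\theta)$ of
$\Sigma$, with any distribution, satisfies
$\E_i\Ent(\partial_i\theta\mid h_{\Gamma(i)})=O(1)$.
\end{definition}

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $\cK\subseteq V\times\cQ$ be a subspace such that $\theta$ vanishes
on $C$ whenever $(0,\theta)\in\cK$. Let $\cH\subseteq V$ be dense, and
let $A=\{(h,\theta_h):h\in\cH\}$ lie in a coset of $\cK$. Suppose that
there are a thin set $\Sigma$ and a large $\delta$ such that every
$A'\subseteq A$ has at least $\delta|A'|^2$ ordered pairs with difference
in $\Sigma$. Then there are a linear map $\lambda\colon V\to\cQ$ and
$\theta^0\in\cQ$ such that $\theta_h=\lambda(h)+\theta^0$ for a dense set
of $h\in\cH$.
\end{theorem}

\subsection{Three auxiliary lemmas}

\begin{lemma}[Local deficiency]\label{lem:shearer}
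If a random $h\in V$ has deficiency $\Lambda$, then
$\E_i[D_i-\Ent(h_{\Gamma(i)})]=O(\Lambda/N)$.
\end{lemma}

\begin{proof}
Refine the partition in Lemma~\ref{lem:graph}(2) into $O(g)$ independent
sets $J$ of size at most $cN/(8d)$. Then $|\Gamma(J)|\le cn/8$, so $V$
projects onto $\Fp^{\Gamma(J)\setminus B}$, and the projection of $h$ has
deficiency at most $\Lambda$. Shearer's inequality gives
$\sum_{i\in J}[D_i-\Ent(h_{\Gamma(i)})]\le d\Lambda$. Sum over $J$ and
divide by $n$.
\end{proof}

\begin{lemma}[Nearly invariant distributions]\label{lem:fournier}
Let $X,X'$ be independent random elements of a finite abelian group,
with $\dist(X,X')\le\varepsilon^4$ and $\varepsilon<1/6$. Then
$S=\{v:\SD(X+v,X)\le2\varepsilon\}$ is a subgroup, and $X'$ lies in one
coset of $S$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
The mutual information between $X+X'$ and either summand is at most
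$2\varepsilon^4$. Call a value $x$ of $X$ good if
$\SD(x+X',X+X')\le\varepsilon$, and define good values of $X'$
symmetrically. By the inequalities of Pinsker and Markov, each variable
is good with probability at least $1-\varepsilon$. The difference of two
good values of $X'$ lies in $S$.

Suppose $\SD(X+v,X)\le4\varepsilon$. Since $6\varepsilon<1$, the good set
of $X$ meets its translate by $v$. So $v$ is a difference of good values
of $X$, and $\SD(X'+v,X')\le2\varepsilon$. By the same reasoning, $v$ is
a difference of good values of $X'$. Hence $v\in S$. This shows that $S$
is closed under addition.
\end{proof}

\begin{lemma}[Correcting local affine maps]\label{lem:correction}
Let $\cK$ be as in Theorem~\ref{thm:rigidity}, and let $W$ be a coset of
a subspace of $V$. For each $i$, let $a_i$ be an affine map from $W$ to
the polynomials. Let $P$ be the set of $(h,\theta)\in\cK$ with $h\in W$
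such that $\partial_i\theta=a_i(h)$ for all but at most $cn/4$ indices.
If the projection of $P$ is dense in $W$, then $P$ is the graph of an
affine map on $W$.
\end{lemma}

\begin{proof}
By \eqref{eq:distance}, each $h$ has at most one lift $(h,\theta)\in P$.
Let $E(h)$ be its set of disagreements. If three collinear points have
lifts, those lifts are collinear too. Indeed, the relevant linear
combination of their polynomials vanishes on $C$ and involves at most
$3cn/4$ variables. Along a line, $\partial_i\theta-a_i(h)$ is therefore
affine, so it vanishes everywhere or at no more than one point.

Choose $e$ so that $W_e=\{h:|E(h)|=e\}$ is dense in $W$, and fix
$h^0\in W_e$. Suppose that the line through $h^0$ and another $h\in W_e$
contains more than $n$ points of $W_e$. At one of these points, every
index of $E(h^0)\cup E(h)$ is a disagreement. Hence $E(h)=E(h^0)$. The
remaining lines through $h^0$ contain at most $n|W|/(p-1)$ points of
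$W_e$. So more than $|W|/p$ points have $E(h)=E(h^0)$.

The pairs $(h,\theta)\in\cK$ with $h\in W$ and $\partial_i\theta=a_i(h)$
for all $i\notin E(h^0)$ form an affine subspace contained in $P$. Its
projection has more than $|W|/p$ points, so it is all of $W$. By
uniqueness of lifts, this affine subspace equals $P$.
\end{proof}

\subsection{Proof of the rigidity theorem}

\emph{Step 1: Small doubling, globally and locally.}
By Cauchy--Schwarz, $A$ has at least $\delta^2|A|^4/|\Sigma|$ additive
quadruples. So \eqref{eq:bsg} gives a dense $A'\subseteq A$ with
\begin{equation}\label{eq:support}
  |mA'-mA'|\le e^{O(mN)}|V|\qquad(m\ge1).
\end{equation}
At least $\delta|A'|/2$ elements $z\in A'$ have
$|A'\cap(z+\Sigma)|\ge\delta|A'|/2$. Choose $Z^*$ uniformly among them.
Given $Z^*$, choose $Z,Z'$ independently and uniformly in
$A'\cap(Z^*+\Sigma)$. Their first components $h^*,h,h'$ have joint
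deficiency $O(N)$ in $V^3$. Put $a=Z-Z^*$ and $a'=Z'-Z^*$. For each $i$,
\[
  \Ent(a_i)+\Ent(a_i')
  \ge\Ent(a_i-a_i')+\Ent(a_i\mid Z,Z')
  \ge\Ent(Z_i-Z_i'\mid Z^*)+\Ent(h^*_{\Gamma(i)}\mid h,h').
\]
On average over $i$, each term on the left is at most $D_i+O(1)$, by
thinness. The last term is at least $D_i-O(1)$ on average, by
Lemma~\ref{lem:shearer}. We can therefore fix $Z^*$ so that
\begin{equation}\label{eq:local-doubling}
  \E_i[\Ent(Z_i-Z_i')-D_i]\le O(1).
\end{equation}
From now on $Z,Z'$ are independent and uniform on a fixed dense subset of
$A'$.

\emph{Step 2: A scale at which the entropy hardly grows.}
Let $Y^m=(u,\eta)\in\cK$ be the sum of $m$ independent copies of $Z-Z'$.
Its first component has deficiency $O(N)$, with a constant independent
of $m$. By \eqref{eq:submod},
\[
  \Ent(Y_i^m)\le\Ent(Z_i)+2m\bigl(\Ent(Z_i-Z_i')-\Ent(Z_i)\bigr).
\]
Together with \eqref{eq:local-doubling} and Lemma~\ref{lem:shearer}, this
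gives
\begin{equation}\label{eq:vertical}
  \E_i\Ent(\partial_i\eta\mid u_{\Gamma(i)})=O(m).
\end{equation}

Let $L_i(u)$ be the set of values of $\partial_i\eta$ that have
probability at least $1/\ell$ given $u_{\Gamma(i)}$. It has at most
$\ell$ elements. The expected fraction of indices with
$\partial_i\eta\notin L_i(u)$ is $O(m/\log\ell)$. So, except on an event
of probability $O(m/\log\ell)$, there are at most $cn/3$ such indices.
Outside this event, Lemma~\ref{lem:gradient} leaves $n^{O_\ell(1)}$
values of $\eta$ for each $u$. On this event we use \eqref{eq:support}.
Thus
\[
  \Ent(Y^m)\le D+\log2+O_\ell(\log n)+O(m^2N/\log\ell).
\]
For any constant bound on $m$, we choose first $\ell$ and then $C_0$ so
that the right side is at most $D+N$.

The numbers $\Ent(Y^1),\Ent(Y^2),\Ent(Y^4),\ldots$ are nondecreasing and
start above $D-O(N)$. Hence, for any constant $\delta_0>0$, there is a
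bounded $m$ such that $Y=Y^m$ and an independent copy $Y'$ satisfy
\begin{equation}\label{eq:stable}
  \Ent(Y)\le D+N,\qquad\Ent(Y+Y')-\Ent(Y)\le\delta_0N.
\end{equation}
We take $\delta_0$ sufficiently small in terms of $c$ and $d$. From here
on, $m$ is absorbed into the implied constants.

\emph{Step 3: An affine map on a subcode.}
Put $t=\lfloor cN/(8d(d+1))\rfloor$. For $J\subseteq[n]$, write
$V_J=\{h\in V:h_{\Gamma(J)}=0\}$ and $Y_J=(Y_i)_{i\in J}$. We prove the
following claim.
\begin{quote}
For each $I\subseteq[n]$ with $|I|\le cn/8$, there are a set
$J\subseteq[n]\setminus I$ of size at most $t$ and a subspace
$S\subseteq\cK$ projecting onto $V_J$, such that
$\Ent(Y+U_S)\le\Ent(Y)+O(N)$.
\end{quote}
Here $U_S$ is uniform on $S$ and independent of $Y$.

Choose $i_1,\ldots,i_t$ independently and uniformly outside $I$, and let
$J_a=\{i_1,\ldots,i_{a-1}\}$. Expand $\Ent(Y+Y')$ by the chain rule along
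the local parts at $i_1,\ldots,i_t$. In each term, condition on the
earlier local parts of both $Y$ and $Y'$, which can only decrease it.
The final remainder is at least $\Ent(Y\mid Y_{J_{t+1}})$. Subtracting
the chain rule for $\Ent(Y)$ gives
\[
  \sum_{a=1}^t\Bigl[\Ent(Y_{i_a}+Y'_{i_a}\mid Y_{J_a},Y'_{J_a})
        -\Ent(Y_{i_a}\mid Y_{J_a})\Bigr]\le\delta_0N.
\]

Pick $a$ uniformly and put $J=J_a$. Sample two independent values of
$Y_J$. Let $X$ and $X'$ be independent variables with the two resulting
conditional distributions of $Y$, taken independent of $Y$ itself. The
first component of $X'$ lies in a coset $W$ of $V_J$. Over all these
choices, the following nonnegative quantities have the stated means.
\begin{enumerate}
\item $\E_{i\notin I}\dist(X_i,X_i')$ has mean at most $\delta_0N/t$, by
  the last display.
\item The average over $i\notin I$ of the entropy of the second
  component of $X_i$ given the first has mean $O(1)$, by
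  \eqref{eq:vertical}.
\item The deficiency of the first component of $X'$ in $W$ has mean
  $O(N)$. Indeed, $\Ent(u\mid Y_J)\ge\Ent(u)-\Ent(Y_J)$, and
  \[
    \Ent(Y_J)\le D-\log|V_J|
      +\sum_{i\in J}\Ent(\partial_i\eta\mid u_{\Gamma(i)}),
  \]
  where the sum has mean $O(t)$.
\item $\Ent(X'+Y)-\Ent(Y)$ has mean at most $\delta_0N$, by
  \eqref{eq:stable}.
\end{enumerate}
Fix the choices so that each quantity is at most five times its bound.

Put $\varepsilon=c/48$. By the choice of $\delta_0$, all but
$2\varepsilon n$ indices $i\notin I$ have
$\dist(X_i,X_i')\le\varepsilon^4$ and have conditional entropy at most
$\frac14\log p$ in item~2. For such $i$, let $S_i$ be the subgroup given
by Lemma~\ref{lem:fournier}.

The subgroup $S_i$ has no nonzero element with first component zero. To
see this, consider the values of $X_i$ that have probability at least
$p^{-1/2}$ given their first component. They carry at least half of the
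mass. After adding a uniform multiple of such an element, they would
carry mass at most $p^{-1/2}$. This would move the distribution by more
than $2\varepsilon$, which the definition of $S_i$ forbids.

Every coset of $S_i$ therefore lies in the graph of an affine map. So
there is an affine map $a_i$ such that $X'=(h,\theta)$ satisfies
$\partial_i\theta=a_i(h)$ with probability at least $1-\varepsilon$. Put
$a_i=0$ at all other indices. The expected number of disagreements
outside $I$ is at most $3\varepsilon n=cn/16$. With probability at least
$1/2$, there are at most $cn/4$ disagreements in all. Let $X''$ be $X'$
conditioned on this event. The bounds $O(N)$ in items~3 and~4 persist,
because the conditioning at most doubles each quantity and adds $O(1)$.

By Lemma~\ref{lem:correction}, $X''$ lies in a coset of a subspace
$S\subseteq\cK$ that projects bijectively onto $V_J$. Item~3 now gives
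$\Ent(X''+U_S)-\Ent(X'')=O(N)$. By \eqref{eq:submod} and item~4,
\[
  \Ent(Y+U_S)\le\Ent(Y+X''+U_S)\le\Ent(Y+X'')+O(N)\le\Ent(Y)+O(N).
\]
This proves the claim.

\emph{Step 4: Combining subcodes.}
Apply the claim $d+1$ times, obtaining $J^1,\ldots,J^{d+1}$ and
$S^1,\ldots,S^{d+1}$. Each time, take $I$ to be the union of the earlier
sets $\Gamma(J^a)$. The union $I^*$ of all $d+1$ neighborhoods has size
at most $(d+1)tdg\le cn/8$, so this is allowed. Indices from different
sets $J^a$ are distinct and nonadjacent. By Lemma~\ref{lem:graph}(1), no
index lies in every $\Gamma(J^a)$.

The space $V$ projects onto $\Fp^{I^*\setminus B}$, and the kernel lies
in every $V_{J^a}$. Each coordinate vector has a lift in some $V_{J^a}$.
Hence $\sum_aV_{J^a}=V$, and $\sum_aS^a$ contains the graph $S$ of a
linear map $\lambda\colon V\to\cQ$. By \eqref{eq:submod} and
\eqref{eq:stable}, $\Ent(Y+U_S)\le D+O(N)$. Since $\log|S|=D$,
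\[
  \Ent(Z\bmod S)\le\Ent(Y\bmod S)=\Ent(Y+U_S)-D=O(N).
\]
So $\theta_h-\lambda(h)$ takes a single value with large probability
under $Z$. As $Z$ is uniform on a dense subset of $A$, the theorem
follows. \qed

\section{Integrating the phases of derivatives}\label{sec:integration}

We now use rigidity to identify the polynomials that correlate with
derivatives along $V$.

\begin{proposition}[Integration]\label{prop:integration}
Let $F^1,F^2$ be local products, let $\Psi_1,\Psi_2$ be polynomials, and
let $\cH\subseteq V$ be dense. Suppose that each $h\in\cH$ has a
polynomial $\Theta_h$ of degree at most $j$ such that
\begin{enumerate}
\item $\bigl|\E_x[F^1(x+h)\overline{F^2(x)}e_p(-\Theta_h(x))]\bigr|
  \ge\delta$, where $\delta$ is large, and
\item $\Theta_h(x)-\Psi_1(x+h)+\Psi_2(x)$ is constant on $C$.
\end{enumerate}
Then there are local polynomials $R_1,R_2$ of degree at most $j+1$ such
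that $\Theta_h(x)-R_1(x+h)+R_2(x)$ is constant on $\Fp^n$ for a dense set
of $h\in\cH$.
\end{proposition}

The symmetry step uses the following estimate.

\begin{lemma}[Asymmetric forms]\label{lem:symmetry}
Let $\beta$ be a bilinear form on $\Fp^2$ that is not symmetric, and let
$|f_1|,|f_2|\le1$. Then
\[
  \E_v\bigl|\E_z[f_1(z+v)f_2(z)e_p(\beta(v,z))]\bigr|\le p^{-1/4}.
\]
\end{lemma}

\begin{proof}
Replace the absolute value by a unimodular factor $f_0(v)$. The
symmetric part of $\beta$ has the form $q(z+v)-q(z)-q(v)$ and can be
absorbed into $f_0,f_1,f_2$. So assume that $\beta$ is alternating and
nonzero, hence nondegenerate. Two applications of Cauchy--Schwarz bound
the fourth power of the average by
\[
  \E_{w,a,b}\bigl[f_1(w)\overline{f_1(w+a)}\,\overline{f_1(w+b)}
        f_1(w+a+b)e_p(\beta(a,b))\bigr].
\]
Use the variables $w$, $y=w+a$, and $m=2w+a+b$. Then
$\beta(a,b)=\beta(y-w,m)-2\beta(y,w)$. For fixed $m$, the integrand is
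$e_p(-2\beta(y,w))$ times a function of $y$ and a function of $w$, both
bounded by one. By Parseval, its average has modulus at most $1/p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integration}]
We induct on $j$. For $j=0$, take $R_1=R_2=0$. Let $j\ge1$. By
Lemma~\ref{lem:scores}, each $\Theta_h$ is local. Let $\theta_h\in\cQ$ be
its homogeneous part of degree $j$.

\emph{Applying rigidity.}
Let $Q_h$ be the restriction of $\Psi_1(x+h)-\Psi_2(x)$ to $x\in C$. It
has degree at most $j$ for $h\in\cH$, hence for all $h\in V$. Let
$\psi(h)$ be its part of degree $j$. The identity
\[
  Q_{h+h'}(x)-Q_{h'}(x)=(Q_h-Q_0)(x+h')
\]
shows that $\psi$ is affine. So the pairs $(h,\theta_h)$ lie in a coset
of the subspace
$\cK=\{(h,\theta):\theta|_C=\psi(h)-\psi(0)\}$, which is of the kind
required in Theorem~\ref{thm:rigidity}.

Let $\Sigma$ consist of the pairs $(u,\theta)$ with $u\in V$, where
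$\theta$ is the degree-$j$ part of some $\Theta$ of degree at most $j$
with $|\widehat{\Delta_uF^1}(\Theta)|\ge\delta^2/2$. By
Lemma~\ref{lem:bessel}, $|\Sigma|\le e^{O(N)}|V|$. The scores at $i$ for
$\Delta_uF^1$ depend on $u$ only through $u_{\Gamma(i)}$, and those that
occur here sum to at most $2$. Choose one witness $\Theta$ for each
element of $\Sigma$. For any distribution on $\Sigma$, Gibbs' inequality
and Lemma~\ref{lem:scores} give
\[
  \E_i\Ent(\partial_i\Theta\mid u_{\Gamma(i)})
  \le\E_i\,\E\log\frac2{\sigma_i(\Theta)}=O(1).
\]
Thus $\Sigma$ is thin.

The functions $v_h(x)=F^1(x+h)e_p(-\Theta_h(x))$ all have correlation at
least $\delta$ with $F^2$. By Cauchy--Schwarz, $|\ip{v_h}{v_{h'}}|$ has
mean at least $\delta^2$ over the pairs from any nonempty subset of
$\cH$. So it is at least $\delta^2/2$ for at least a $\delta^2/2$
fraction of those pairs. Translating $x$ by $-h'$ shows that each such
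pair has $(h-h',\theta_h-\theta_{h'})\in\Sigma$. By
Theorem~\ref{thm:rigidity}, we may shrink $\cH$ to a dense set on which
$\theta_h=\lambda(h)+\theta^0$.

\emph{Locality of $\lambda$.}
By Lemmas~\ref{lem:bessel} and~\ref{lem:scores}, $\partial_i\lambda(h)$
takes only $e^{O(N)}$ values on $\cH$ for each value of $h_{\Gamma(i)}$.
If this linear map were nonzero on $\{h\in V:h_{\Gamma(i)}=0\}$, then
$\cH$ would have density at most $e^{O(N)}/p$. Hence
\[
  \partial_i\lambda(h)=\sum_{l\notin B}h_l\varphi_{il},
\]
where $\varphi_{il}$ is a form of degree $j-1$ in $x_{\Gamma(i)}$, and
$\varphi_{il}=0$ for $l\notin\Gamma(i)$. The entries of $h$ on
$(\Gamma(i)\cup\Gamma(i'))\setminus B$ are arbitrary, so
$\partial_{i'}\varphi_{il}=\partial_i\varphi_{i'l}$. There are therefore
forms $\lambda_l$ of degree $j$ with $\partial_i\lambda_l=\varphi_{il}$
for all $i$. Each $\lambda_l$ is local and involves only
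$x_{\Gamma(l)}$, and $\lambda(h)=\sum_{l\notin B}h_l\lambda_l$.

\emph{Symmetry.}
Suppose that $\varphi_{il}\ne\varphi_{li}$ for some $i,l\notin B$. For
$a=(a_1,\ldots,a_{j-1})\in(\Fp^n)^{j-1}$, write
$\Delta_a=\Delta_{a_1}\cdots\Delta_{a_{j-1}}$, and let $\nabla_a$ be the
corresponding iterated directional derivative. By $j-1$ applications of
Cauchy--Schwarz to hypothesis~1, the quantity
\[
  \E_{h\in V}\E_a\Bigl|\E_x\Bigl[\Delta_aF^1(x+h)\,
    \overline{\Delta_aF^2(x)}\,
    e_p\bigl(-\nabla_a(\lambda(h)+\theta^0)(x)\bigr)\Bigr]\Bigr|
\]
is large. Here the lower-degree terms of $\Theta_h$ contribute only a
constant phase, and the remaining phase is linear in $x$.

Move the average over the variables other than $z=(x_i,x_l)$ outside the
absolute value, and discard the factors that do not involve $z$. The
result depends on $h$ only through its entries on
$(\Gamma(i)\cup\Gamma(l))\setminus B$, which are uniform. Fix everything
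except $z$ and $v=(h_i,h_l)$. What remains is an average as in
Lemma~\ref{lem:symmetry}, and its bilinear form has off-diagonal entries
$-\nabla_a\varphi_{il}$ and $-\nabla_a\varphi_{li}$. These differ for all
but a $j/p$ fraction of $a$. So the displayed quantity is at most
$p^{-1/4}+j/p$, a contradiction.

\emph{Lowering the degree.}
We have shown that $\partial_i\lambda_l=\partial_l\lambda_i$ for
$i,l\notin B$. Integrating with $x_B$ as a parameter gives a form $R$ of
degree $j+1$ with $\partial_lR=\lambda_l$ for $l\notin B$, in which every
monomial contains a variable outside $B$. The properties of the
$\lambda_l$ make $R$ local. For $h\in V$, the degree-$j$ part of
$R(x+h)-R(x)$ is $\lambda(h)$.

Put $R'=R-\theta^0$. Replace $F^1,F^2$ by $F^1e_p(-R),F^2e_p(-R')$,
replace $\Psi_1,\Psi_2$ by $\Psi_1-R,\Psi_2-R'$, and replace
$\Theta_h(x)$ by $\Theta_h(x)-R(x+h)+R'(x)$. Both hypotheses are
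preserved, and the new $\Theta_h$ has degree at most $j-1$. The
induction hypothesis completes the proof.
\end{proof}

\section{The summation formula}\label{sec:formula}

The induction needs a version of Theorem~\ref{thm:poisson} with an
arbitrary polynomial twist.

\begin{proposition}[Summation with a twist]\label{prop:formula}
Let $0\le t\le r$, $s\ge2t$, and $K,K'\ge1$ be constants. Let $F$ be a
local product on $T_1\cup\dots\cup T_t$, and let $\deg\Psi\le s$. Suppose
that $\cL\subseteq\cA_s(\Psi)$ has size at most $e^{K'N}$ and contains
every $\Phi\in\cA_s(\Psi)$ with $|\widehat F(\Phi)|\ge e^{-(K+1)N}$. Then
\[
  \Bigl|\E_{x\in C}[Fe_p(-\Psi)]-\sum_{\Phi\in\cL}\widehat F(\Phi)\Bigr|
  \le e^{-KN}.
\]
\end{proposition}

Theorem~\ref{thm:poisson} is the case $t=r$ and $\Psi=0$, combined with
Corollary~\ref{cor:few}. The family of sets consists of the sets read by
the factors, with a singleton added for each unread coordinate.

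We prove the proposition by induction on $t$, for all $s,K,K'$ at once.
If $t=0$, then $F$ is constant. By \eqref{eq:weil}, the nonconstant
members of $\cL$ contribute $e^{O(N)}/\sqrt p$ in total. If $\Psi$ is
nonconstant on $C$, the average is $O(1/\sqrt p)$ as well. Otherwise, the
average equals the coefficient of the unique constant in $\cA_s(\Psi)$.
That constant either belongs to $\cL$ or has coefficient of modulus less
than $e^{-(K+1)N}$. This settles the base case.

\subsection{Reduction to two inner products}

Let $t\ge1$. Put $B=\Gamma(T_t)$, $V=\{h\in C:h_B=0\}$, and
$F'=F_{-T_t}$. Then $F'$ is a local product on the first $t-1$ blocks.
Define functions of $x_B$ by
\[
  G=\E_{x\in C}[F'e_p(-\Psi)\mid x_B],\qquad
  c_\Phi=\widehat{F'}_B(\Phi).
\]
Set $K_1=2K+6$ and
\[
  \cM=\{\Phi\in\cA_s(\Psi):\|c_\Phi\|_2\ge e^{-K_1N}\},\qquad
  G^*=\sum_{\Phi\in\cM}c_\Phi.
\]
By Corollary~\ref{cor:few}, $|\cM|\le n^{O(1)}$. Write $a\approx a'$ when
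$|a-a'|\le n^{O(1)}e^{-(K_1-1)N}$. We will show that
\begin{equation}\label{eq:moments}
  \ip G{G^*}\approx\|G^*\|_2^2,\qquad\|G\|_2^2\approx\|G^*\|_2^2.
\end{equation}

These estimates give $\|G-G^*\|_2\le e^{-(K+2)N}$. Multiply by
$F_{T_t}$, which is a function of $x_B$, and average. This yields the
formula with $\cM$ in place of $\cL$ and with error $e^{-(K+2)N}$. Since
$|\widehat F(\Phi)|\le\|c_\Phi\|_2$, both sets contain every polynomial
of $\cA_s(\Psi)$ whose coefficient has modulus at least $e^{-(K+1)N}$.
Applying \eqref{eq:sum-max} to their symmetric difference then completes
the induction.

\subsection{The cross term}

For $x'\in\Fp^{[n]\setminus B}$, the function
$F^{x'}(x)=F'(x)\overline{F'(x_B,x')}$ is a local product on the first
$t-1$ blocks. For a polynomial $\Phi'$, write $\Phi'_{x'}$ for
$\Phi'(x_B,x')$, which is a polynomial in $x_B$. The definitions give
\begin{equation}\label{eq:copy}
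  \bigl|\widehat{F^{x'}}(\Phi-\Phi'_{x'})\bigr|\le\|c_\Phi\|_2,\qquad
  \E_{x'}\widehat{F^{x'}}(\Phi-\Phi'_{x'})=\ip{c_\Phi}{c_{\Phi'}},
\end{equation}
and also
\[
  \ip G{c_{\Phi'}}
  =\E_{x'}\E_{x\in C}\bigl[F^{x'}e_p(-(\Psi-\Phi'_{x'}))\bigr].
\]
Fix $\Phi'\in\cM$ and $x'$. Apply the induction hypothesis with twist
$\Psi-\Phi'_{x'}$, degree $s$, and accuracy parameter $K_1-1$. By the
first part of \eqref{eq:copy}, the set $\cM-\Phi'_{x'}$ is a permitted
choice of $\cL$. Averaging over $x'$ gives
$\ip G{c_{\Phi'}}\approx\ip{G^*}{c_{\Phi'}}$. Summing over $\Phi'\in\cM$
proves the first half of \eqref{eq:moments}.

\subsection{Families of phases}

Call a polynomial \emph{$B$-local} if it is a local polynomial plus a
polynomial in $x_B$.

\begin{lemma}[Degree from differences]\label{lem:degree}
Let $\Omega$ be $B$-local and vanish on $C$. If $\Omega(x+h)-\Omega(x)$
has degree at most $j$ for every $h\in V$, where $j\ge0$, then
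$\deg\Omega\le j+1$.
\end{lemma}

\begin{proof}
Write $\Omega=R+\omega(x_B)$ with $R$ local. Given $i\in[n]$ and
$l\notin B$, choose $h\in V$ that agrees on $\Gamma(i)$ with the $l$-th
coordinate vector. The hypothesis shows that the finite difference of
$\partial_iR$ in $x_l$ has degree less than $j$, and hence so does
$\partial_l\partial_iR$. For $j=0$ this means that it is zero. Thus every
monomial of $\Omega$ containing a variable outside $B$ has degree at
most $j+1$. The other monomials form a polynomial in $x_B$. Substituting
a linear map that extends each $x_B$ to a codeword shows that this
polynomial also has degree at most $j+1$.
\end{proof}

A pair $(\Phi,\Phi')$ is \emph{admissible} if both are $B$-local members
of $\cA_s(\Psi)$ and $\deg(\Phi-\Phi')<s$. Its \emph{family} is the map
\[
  h\longmapsto P_h(x)=\Phi(x+h)-\Phi'(x)\qquad(h\in V).
\]
Put $\Psi_h(x)=\Psi(x+h)-\Psi(x)$. Then $P_h\in\cA_{s-1}(\Psi_h)$.

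\begin{lemma}[Properties of families]\label{lem:families}
Every pair in $\cM^2$ is admissible. Two admissible pairs have the same
family exactly when they differ by $(y,y)$ for some $y\in C^\perp$. The
family of $(\Phi,\Phi')$ satisfies
\begin{equation}\label{eq:family-sum}
  \E_{h\in V}\widehat{\Delta_hF'}(P_h)
  =\sum_{y\in C^\perp}\ip{c_{\Phi+y}}{c_{\Phi'+y}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi\in\cM$. By \eqref{eq:copy}, for some $x'$ the polynomial
$\Phi-\Phi_{x'}$ has a large coefficient for $F^{x'}$. By
Lemma~\ref{lem:scores}, it is local and involves only the first $t-1$
blocks. In particular, $\Phi$ is $B$-local.

Now let $\Omega=\Phi-\Phi'$ with $\Phi,\Phi'\in\cM$. For $h\in V$, put
$\Omega_h(x)=\Omega(x+h)-\Omega(x)$. The function $e_p(\Omega_h)$ is a
local product on the first $t-1$ blocks, and it equals one on $C$. By the
induction hypothesis with twist zero and degree $2t-2$, it has a large
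coefficient at some polynomial of degree at most $2t-2$. So
$\deg\Omega_h\le2t-2$, by \eqref{eq:weil}. Lemma~\ref{lem:degree} gives
$\deg\Omega\le2t-1<s$, which proves the first assertion.

If two admissible pairs have the same family, they differ by
$(\Omega,\Omega)$, where $\Omega$ is $B$-local, vanishes on $C$, and is
invariant under translation by $V$. By Lemma~\ref{lem:degree} with $j=0$,
we have $\Omega\in C^\perp$. The converse is immediate.

Finally, the left side of \eqref{eq:family-sum} is the inner product of
$F'e_p(-\Phi)$, averaged over translations by $V$, with $F'e_p(-\Phi')$.
Expand both in the characters of the variables outside $B$. The
averaging retains the frequencies that annihilate $V$. These are
precisely the restrictions of the words $y\in C^\perp$, each occurring
once. The phase due to $y_B$ cancels in the inner product.
\end{proof}

Call $(h,\Theta)$ \emph{heavy} if $h\in V$, $\Theta\in\cA_{s-1}(\Psi_h)$,
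and $|\widehat{\Delta_hF'}(\Theta)|\ge e^{-K_1N}$. A family \emph{covers}
this pair if $P_h=\Theta$.

\begin{lemma}[Covering the heavy pairs]\label{lem:cover}
There are $e^{O(N)}$ families that together cover every heavy pair
$(h,\Theta)$, for all but an $e^{-K_1N}$ fraction of $h\in V$.
\end{lemma}

\begin{proof}
Suppose that at least an $e^{-K_1N}$ fraction of $h$ still have an
uncovered heavy pair $(h,\Theta_h)$. Proposition~\ref{prop:integration}
gives local $R_1,R_2$ of degree at most $s$ such that
\[
  \Theta_h(x)=R_1(x+h)-R_2(x)+\kappa(h)
\]
for a dense set of these $h$. Evaluation at $x=0$ shows that $\kappa$
agrees with a polynomial on that set. With this polynomial as $\kappa$,
the identity
\[
  (R_1-\Psi)(x+h)-(R_2-\Psi)(x)+\kappa(h)=0\qquad(x\in C)
\]
extends to all $h\in V$. It implies that $\kappa(h)-\kappa(0)$ is
additive, so it is the restriction of a linear form $l$. Replace $R_1$ by
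$R_1+l$ and $R_2$ by $R_2+l-\kappa(0)$. Then $\kappa=0$.

Now $R_1-\Psi$ and $R_2-\Psi$ agree on $C$ and are invariant there under
$V$. On $C$ they therefore equal one polynomial $\omega(x_B)$ of degree
at most $s$. Also $\deg(R_1-R_2)<s$, because $\deg\Theta_h<s$. So
$(R_1-\omega,R_2-\omega)$ is admissible, and its family covers
$e^{-O(N)}|V|$ new heavy pairs. By Lemma~\ref{lem:bessel}, there are only
$e^{O(N)}|V|$ heavy pairs. The process therefore stops after $e^{O(N)}$
steps.
\end{proof}

\subsection{The second moment}

Let $\mathcal F$ be the set consisting of the families from
Lemma~\ref{lem:cover} and the families of the pairs in $\cM^2$. It has
size $e^{O(N)}$. We start from
\[
  \|G\|_2^2=\E_{h\in V}\E_{x\in C}\bigl[\Delta_hF'\,e_p(-\Psi_h)\bigr].
\]
Two distinct families agree on at most an $s/p$ fraction of $h$. So the
values of $h$ at which any two members of $\mathcal F$ agree contribute
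only $e^{O(N)}/p$ to either side of \eqref{eq:second} below. Consider any
other $h$. If all its heavy pairs are covered, apply the induction
hypothesis with degree $s-1$, accuracy parameter $K_1-1$, and the set
$\{P_h:P\in\mathcal F\}$. The remaining $h$ form at most an $e^{-K_1N}$
fraction, and for them \eqref{eq:sum-max} bounds the sum over that set by
$n^{O(1)}$. Therefore
\begin{equation}\label{eq:second}
  \|G\|_2^2\approx\sum_{P\in\mathcal F}\E_{h\in V}
      \widehat{\Delta_hF'}(P_h).
\end{equation}

By Lemma~\ref{lem:families}, the right side is the sum of
$\ip{c_\Phi}{c_{\Phi'}}$ over a set of distinct admissible pairs that
contains $\cM^2$. It remains to discard the other pairs.

Let $K_2$ be a constant, and consider first the pairs in which one of the
two norms is at most $e^{-K_2N}$. Adding a polynomial in $x_B$ to $\Phi$
does not change $|c_\Phi|$. So Lemma~\ref{lem:tail} applies to each
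sequence $(c_{\Phi+y})_{y\in C^\perp}$ in \eqref{eq:family-sum}. By that
lemma and Cauchy--Schwarz, we can choose $K_2$ so that these pairs
contribute at most $e^{-K_1N}/|\mathcal F|$ in each family.

By Corollary~\ref{cor:few}, only $n^{O(1)}$ pairs have both norms above
$e^{-K_2N}$. Each such pair outside $\cM^2$ contributes at most
$e^{-K_1N}$. Hence
\[
  \|G\|_2^2\approx\sum_{\Phi,\Phi'\in\cM}\ip{c_\Phi}{c_{\Phi'}}
  =\|G^*\|_2^2.
\]
This proves \eqref{eq:moments}, and with it
Proposition~\ref{prop:formula} and Theorem~\ref{thm:poisson}. \qed

\section{Resilience to bounded collusion}\label{sec:security}

We first bound each nonzero term of the formula relative to the main
term. We then sum over transcripts, and finally give the attacks.

\subsection{The nonzero terms}

\begin{lemma}[Relative decay]\label{lem:decay}
For all constants $s,K\ge1$ there is $\gamma'>0$ with the following
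property. Let $F$ be a local product with $\{0,1\}$-valued factors, and
let $\Phi\ne0$ be a local polynomial of degree at most $s$ that vanishes
on $C$. Then
\[
  |\widehat F(\Phi)|\le e^{-\gamma'N}\E F+2e^{-KN}.
\]
\end{lemma}

\begin{proof}
Put $\rho=e^{-2dK/c}$. Let $S\subseteq\Fp$ have size at least $\rho p$,
and let $q$ be a nonconstant polynomial of degree at most $s$. An arc of
angular radius $\pi\rho/(4s)$ contains at most $\rho p/(2s)$ of the
$p$-th roots of unity. Since $q$ takes each value at most $s$ times,
$e_p(q)$ maps at most half of $S$ into such an arc. Centering the arc at
the argument of the sum gives
\begin{equation}\label{eq:arc}
  \Bigl|\sum_{z\in S}e_p(q(z))\Bigr|\le\xi|S|,\qquad
  \xi=\frac{1+\cos(\pi\rho/(4s))}2<1.
\end{equation}

By \eqref{eq:distance} and Lemma~\ref{lem:graph}(2), the variables of
$\Phi$ include an independent set $J$ of size at least $cN/d$. Fix the
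variables outside $J$. Except with probability $ns/p\le e^{-KN}$, the
polynomial $\Phi$ is still nonconstant in each variable of $J$. The
averages of $F$ and of $Fe_p(-\Phi)$ over $x_J$ both factor over
$i\in J$.

Let $\rho_i=\E_{x_i}F_{\{i\}}$. If at least half of the $\rho_i$ are less
than $\rho$, then
$|\E_{x_J}[Fe_p(-\Phi)]|\le\rho^{|J|/2}\le e^{-KN}$. Otherwise,
\eqref{eq:arc} bounds it by $\xi^{|J|/2}\E_{x_J}F$. Averaging over the
fixed variables proves the lemma.
\end{proof}

We will use the usual shortening of a code. Let $X$ be uniform on a coset
of a GRS code of dimension $k$, and let $|W|<k$. Then $X_W$ is uniform.
Given $X_W$, the underlying polynomial is
$P_0+Q\prod_{i\in W}(\,\cdot\,-\alpha_i)$, with $P_0$ fixed and $Q$
uniform of degree less than $k-|W|$. So each $X_i$ with $i\notin W$ is an
invertible affine image of $Q(\alpha_i)$. We keep the length equal to $n$
by treating the coordinates in $W$ as unread.

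\begin{proof}[Proof of Theorem~\ref{thm:events}]
Put $d=\lceil2b/c\rceil$, and let $W$ be the set of coordinates read by
more than $d$ of the sets defining $S$. Then $|W|\le bn/d\le cn/2$.
Condition $X_W$ and $U_W$ on the same value. By shortening, the two
conditional probabilities are $\E_{x\in C}F$ and $\E F$. Here $C$ is a
Reed--Solomon code of dimension at least $cn/2$, and $F$ is a local
product with $\{0,1\}$-valued factors.

Apply Proposition~\ref{prop:formula} with $c/2$ in place of $c$, with
$t=r$ and $\Psi=0$, and with accuracy parameter $K+1$. Let $\cL$ consist
of zero and the polynomials that the proposition requires. They are
local by Lemma~\ref{lem:scores}, and there are $n^{O(1)}$ of them by
Corollary~\ref{cor:few}. Since $\widehat F(0)=\E F$,
Lemma~\ref{lem:decay} gives
\[
  \bigl|\E_{x\in C}F-\E F\bigr|
  \le n^{O(1)}\bigl(e^{-\gamma'N}\E F+e^{-(K+1)N}\bigr)
  \le e^{-\gamma'N/2}\E F+e^{-KN}.
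\]
Average over the conditioning.
\end{proof}

\subsection{Summing over transcripts}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may fix the adversary's randomness. For each secret, the shares are
uniform on a coset of a GRS code of dimension $k-1$. We compare them with
independent uniform shares.

A transcript $\pi$ specifies a corrupted set $W_\pi$, its values, and at
most $bN$ events that each depend on at most $g$ shares. It occurs
exactly when the shares have these values and all these events hold. The
values have probability $p^{-|W_\pi|}$ in both experiments. After
conditioning on them, the shortened code has dimension at least
$k-1-\tau\ge cn/2$. Let $q(\pi)$ and $q_0(\pi)$ be the probabilities of
$\pi$ for real and for uniform shares. Theorem~\ref{thm:events}, with
$c/2$ in place of $c$ and with $K=b+1$, gives a constant $\gamma''>0$
such that
\[
  |q(\pi)-q_0(\pi)|
  \le e^{-\gamma''N}q_0(\pi)+p^{-|W_\pi|}e^{-(b+1)N}.
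\]

Suppose that we answer each leakage query with a fair coin and each
corruption with a uniform field element. Then $\pi$ has probability at
least $2^{-bN}p^{-|W_\pi|}$, so $\sum_\pi p^{-|W_\pi|}\le2^{bN}$.
Therefore
\[
  \SD(q,q_0)\le\tfrac12\bigl(e^{-\gamma''N}+e^{-N}\bigr).
\]
The distribution $q_0$ does not depend on the secret. The triangle
inequality finishes the proof, with $\gamma=\frac12\min\{\gamma'',1\}$.
\end{proof}

\subsection{Attacks and the threshold}

The following attacks are the parity attack on additive
sharing~\cite{MNP22a} and the rounding attack of Boudgoust and Simkin
(see~\cite{Ngu26}), applied to partial sums.

\begin{proposition}[Attacks with disjoint coalitions]\label{prop:attack}
Let $p>n$ be an odd prime, let $g\ge1$ be an integer, and put
$m=\lceil k/g\rceil$. Against every $(n,k)$-Shamir scheme over $\Fp$,
some nonadaptive $(g,m,0)$-protocol distinguishes two secrets with
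advantage at least $(2/\pi)^m$. Some nonadaptive
$(g,m\lceil\log_24m\rceil,0)$-protocol distinguishes two secrets
perfectly.
\end{proposition}

\begin{proof}
Split $k$ parties into $m$ groups of size at most $g$. Let $z_j$ be the
contribution of group $j$ to the Lagrange reconstruction formula. Then
$z_1,\ldots,z_m$ are uniform subject to their sum being the secret $a$.

Let $\phi$ be $1$ on $\{0,\ldots,(p-1)/2\}$ and $-1$ elsewhere. Its first
Fourier coefficient has modulus $1/(p\sin(\pi/(2p)))\ge2/\pi$. The
function $a\mapsto\E[\prod_j\phi(z_j)\mid a]$ is the $m$-fold convolution
of $\phi$, so its first coefficient has modulus at least $(2/\pi)^m$. Two
of its values thus differ by at least $2(2/\pi)^m$. Leaking the bits
$\phi(z_j)$ proves the first claim.

For the second, represent $z_j$ in $\{0,\ldots,p-1\}$ and leak
$\lfloor4mz_j/p\rfloor$. This confines $a$ to a cyclic interval of length
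$p/4$, which cannot contain both $0$ and $(p-1)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $g=o(n/\log n)$, then \eqref{eq:regime} holds for all large $n$, and
the bound $e^{-\gamma n/g}$ of Theorem~\ref{thm:main} is negligible.
Otherwise $m=\lceil k/g\rceil=O(\log n)$ for infinitely many $n$. Since
$m\le2n/g$, the first attack in Proposition~\ref{prop:attack} is within
the budget. Its advantage is $n^{-O(1)}$ for those $n$.
\end{proof}

\end{document}
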